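\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rw}{\mathcal{R}_{\mathrm{wst}}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mt}{\widetilde M}
\newcommand{\mt}{\widetilde m}
\newcommand{\Pt}{\widetilde P}
\newcommand{\wh}{\widehat w}
\newcommand{\Gs}{\Gamma_\star}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{On how to tune the VS-loss for optimal worst-group error in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vector-scaling (VS) loss protects minorities from spurious correlations by
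giving each group its own margin. For a Gaussian mixture with $n$ samples in
dimension $d$, the known non-asymptotic guarantees require $d\gtrsim n^2$, limit
the signal strength, and assume that the spurious features are no stronger than
the core ones. We remove these restrictions. Whenever the training set is
separable, we determine the error of each group under any tuning, up to an
additive $O(\sqrt{\log n})$ inside the Q-function. This gives the best tuning in
closed form. Up to the same additive term, its worst-group error is minimax
optimal among all rules that output a linear classifier. We also show that no
tuning removes the $\sqrt{\log n}$ term, and that the best tuning can be learned
from the training set.
\end{abstract}

\section{Introduction}

An overparameterized classifier can fit a rare subpopulation without learning to
predict on it. It may rely on a feature that agrees with the label on most
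examples and memorize the rest \cite{spurious}. Weighting the loss or adding
constants to the logits does not help at convergence, because neither changes the
limiting direction of gradient descent (GD). The VS-loss of Kini et al.\
\cite{VSloss} multiplies the logits of the majority and the minority by factors
$\Delta_+$ and $\Delta_-$, which does change that direction.

Behnia, Wang and Thrampoulidis \cite{BWT} gave a non-asymptotic guarantee for this
method on a Gaussian mixture with core mean $\mu_c$ and spurious mean $\mu_s$. Let
$R_\pm=\|\mu_c\|^2\pm\|\mu_s\|^2$ and let $n_\pm$ be the group sizes. For
$\Delta_\pm\asymp n_\pm/n$, their main theorem bounds the worst-group error by
$Q(cR_+/\sqrt d)$ with probability $1-\delta$, provided that
\begin{equation}\label{eq:old}
R_-\ge0,\quad n\ge C\log\tfrac1\delta,\quad \|\mu_c\|^2\ge C\log\tfrac n\delta,
\quad d\ge CR_+n,\quad d\ge Cn^2\log\tfrac n\delta .
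\end{equation}
Lai and Muthukumar \cite{LM} sharpened the error to $\exp(-\Theta(R_+^2n_-/d))$,
assuming \eqref{eq:old} and also $\|\mu_c\|^2\ge Cn\log(n/\delta)$. These results
leave out moderate dimensions, strong signals and dominant spurious features.
They also do not say whether another method could do better.
\emph{What is the smallest worst-group error of a learned linear classifier, and
can the VS-loss be tuned to reach it?}

\vspace{2pt}
\noindent\textbf{Contributions.}
Theorem~\ref{thm:main} bounds the error of each group from both sides, for any
$\Delta_\pm$ and with none of the conditions \eqref{eq:old}. It identifies the
best ratio $\Delta_-/\Delta_+$, which in general is not the ratio of the group
sizes. With that ratio, the worst-group error on separable data is at most
\[
Q\Big(\Gs-C\sqrt{\log(n/\delta)}\Big),\qquad\text{where}\quad
\Gs\ \ge\ \frac{\|\mu_c\|^2}{\sqrt{\|\mu_c\|^2+\frac d{4n_+}+\frac d{4n_-}}}\,,
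\]
however strong the spurious features are. Theorem~\ref{thm:lower} shows that no
rule for learning a linear classifier improves on the explicit quantity $\Gs$,
apart from a smaller additive term. Theorem~\ref{thm:log} shows that the loss of
$\sqrt{\log n}$ is unavoidable for the VS-loss. Corollary~\ref{cor:old} recovers
the bound of \cite{BWT}, and its sharpening in \cite{LM}, under weaker
assumptions. Corollary~\ref{cor:data} gives a tuning that needs no knowledge of
the means.

\vspace{2pt}
\noindent\textbf{Related work.}
The data model originates in \cite{spurious}. The analysis in \cite{BWT} tracks
the GD iterates, following \cite{chatterji}. The one in \cite{LM} uses the closed
form available when every point is a support vector, following \cite{Ke}. Exact
proportional asymptotics for group-dependent margins appear in \cite{VSloss}, and
such margins are also studied in \cite{tempering}. For imbalanced \emph{classes},
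margin tuning is analyzed in \cite{MC,LZZ}. Wald et al.\ \cite{wald} prove that
interpolation can preclude robustness to spurious features. For a single group,
the optimal error exponent is studied in \cite{ndaoud,MNS}.
Section~\ref{sec:compare} compares our results with the closest of these works.

\section{Setup and background}

Each training example consists of features $x_i\in\R^d$, a label $y_i\in\{\pm1\}$
and an attribute $a_i\in\{\pm1\}$. Attributes are not observed at test time. The
group of an example is $b_i=y_ia_i$. We write $\Tc_b=\{i:b_i=b\}$, $n_b=|\Tc_b|$,
$\tau=n_+/n_-$ and $z_i=y_ix_i$. Norms are Euclidean or operator norms,
$\bar w=w/\|w\|$, and $Q$ is the standard Gaussian tail function. The letter $C$
denotes sufficiently large absolute constants, and $\delta\in(0,1/2)$ throughout.

The VS-loss with hyperparameters $\omega_b>0$, $\iota_b\in\R$ and $\Delta_b>0$ is
\[
\Lc(w)=\sum_{i\in[n]}\omega_{b_i}\,\phi\big(\Delta_{b_i}\ip{w}{z_i}-\iota_{b_i}\big),
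\qquad \phi(x)=e^{-x}\ \text{ or }\ \phi(x)=\log(1+e^{-x}).
\]
We run GD, $w^{t+1}=w^t-\eta\nabla\Lc(w^t)$, from an arbitrary $w^0$. The step
size satisfies $0<\eta\le1/(2Z^2\Lc(w^0))$, where $Z=\max_i\Delta_{b_i}\|z_i\|$.
The data are \emph{separable} if some $w$ has $\ip{w}{z_i}>0$ for all $i$. In that
case GD converges in direction to the cost-sensitive SVM (see Lemma~\ref{lem:GD}),
\begin{equation}\label{eq:svm}
\wh=\argmin\|w\|\quad\text{s.t.}\quad
\ip{w}{z_i}\ge\gamma_{b_i},\ i\in[n],\qquad \gamma_b:=1/\Delta_b .
\end{equation}

\subsection{A Gaussian mixture model}

Let $\mu_c\neq0$ and $\mu_s$ be orthogonal vectors in $\R^d$, and let
$x\,|\,(y,a)\sim\mathcal N(y\mu_c+a\mu_s,I_d)$. The model of \cite{BWT} is the
case of disjoint supports. We condition on the training labels and attributes, so
that the $z_i$ are independent and
\[
z_i\sim\mathcal N(\nu_{b_i},I_d),\qquad \nu_\pm=\mu_c\pm\mu_s .
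\]
The error of the classifier $\mathrm{sign}\ip{w}{x}$ on group $b$, and its
worst-group error, are
\[
\Rc_b(w)=Q(\ip{\bar w}{\nu_b}),\qquad \Rw(w)=\max_b\Rc_b(w).
\]
A superscript $\infty$ refers to the limiting direction of GD.

Let $m_b=n_b^{-1}\sum_{i\in\Tc_b}z_i$ be the empirical group means. Put
$M=[m_+\ m_-]$, $N=[\nu_+\ \nu_-]$, $D_b=d/n_b$, and
\[
K=N^TN=\begin{bmatrix}R_+&R_-\\R_-&R_+\end{bmatrix},\qquad
D=\begin{bmatrix}D_+&0\\0&D_-\end{bmatrix},\qquad G=K+D=\mathbb E[M^TM].
\]
We write $\sigma_b^2=G_{bb}=R_+ +D_b$, and $e_\pm$ for the standard basis of $\R^2$.

\section{Results}

\subsection{Worst-group error of the VS-loss}

\begin{assumption}[Data model]\label{ass}
The data follow the model above, with $d\ge4$ and $n_+\ge n_-\ge1$.
\end{assumption}

This assumption is in force throughout. Our bounds are expressed through an SVM
on two points with Gram matrix $G$. Its dual solution, and the resulting
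prediction for $\ip{\bar w^\infty}{\nu_b}$, are
\begin{equation}\label{eq:Gamma}
\alpha(\Delta)=\argmin_{\alpha\in\R^2,\ \alpha\ge0}\
\tfrac12\alpha^TG\alpha-\gamma^T\alpha,\qquad
\Gamma_b(\Delta)=\frac{(K\alpha(\Delta))_b}{\sqrt{\alpha(\Delta)^TG\alpha(\Delta)}} .
\end{equation}
Explicitly, $\alpha_b(\Delta)\propto\max\{\sigma_{-b}^2\gamma_b-R_-\gamma_{-b},0\}$.
Define also
\[
\Gs=\max_{\alpha\in\R^2\setminus\{0\}}\ \min_b\frac{(K\alpha)_b}{\sqrt{\alpha^TG\alpha}},
\qquad
\zeta=\sqrt{\log(n/\delta)}\cdot\min\Big\{1,\ \frac{nR_+}d+\sqrt{\frac{R_+}d}\Big\}.
\]

\begin{theorem}[VS-loss]\label{thm:main}
Let $\omega_\pm,\iota_\pm$ be arbitrary. Let $\Delta_\pm>0$ be fixed, or depend on
the data only through $M$. With probability at least $1-\delta$, both of the
following hold.
\begin{itemize}
\item[(a)] The data are separable if $d\ge n$ or $\Gs\ge C\sqrt{\log(n/\delta)}$.
\item[(b)] If the data are separable, then for both groups $b$,
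\begin{equation}\label{eq:main}
Q\big(\Gamma_b(\Delta)+C\zeta\big)\ \le\ \Rc_b^\infty\ \le\
Q\big(\Gamma_b(\Delta)-C\zeta\big).
\end{equation}
\end{itemize}
Moreover, the tuning
\begin{equation}\label{eq:tuning}
\frac{\Delta_-}{\Delta_+}=\max\Big\{
\frac{2\|\mu_c\|^2+d/n_+}{2\|\mu_c\|^2+d/n_-}\,,\ \frac{R_-}{R_+}\Big\}
\end{equation}
has $\min_b\Gamma_b(\Delta)=\Gs$, so that (b) gives $\Rw^\infty\le Q(\Gs-C\zeta)$.
According as the first or the second term attains the maximum in \eqref{eq:tuning},
\begin{equation}\label{eq:Gstar}
\Gs^2=\frac{\|\mu_c\|^4}{\|\mu_c\|^2+(D_+ +D_-)/4}
\qquad\text{or}\qquad
\Gs^2=\frac{R_-^2D_-+R_+(R_+\sigma_+^2-R_-^2)}{\det G}.
\end{equation}
\end{theorem}

Taking $\alpha=(1,1)$ shows that the first expression in \eqref{eq:Gstar} is always
a lower bound on $\Gs^2$. It does not involve $\mu_s$. The tuned VS-loss therefore
has vanishing worst-group error as soon as
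\[
\|\mu_c\|^2\gg\log(n/\delta)+\sqrt{d\log(n/\delta)/n_-}\,,
\]
for any imbalance and any spurious signal. By (a), this includes $d\ll n$.

In the regime \eqref{eq:old} the term $\zeta$ is small enough to recover the
earlier bounds, even when the error does not vanish.

\begin{corollary}[Frequency-proportional tuning]\label{cor:old}
Suppose that $\frac{n_b}{2n}\le\Delta_b\le\frac{2n_b}n$ for both $b$, and that
\[
R_-\ge0,\qquad n_-R_+\ge C\log(n/\delta),\qquad d\ge CR_+n,\qquad
d\ge C\frac{n^2}{n_-}\log(n/\delta).
\]
Then $\Rw^\infty\le Q\big(\frac1{20}R_+\sqrt{n_-/d}\big)$ with probability at least
$1-\delta$.
\end{corollary}

These hypotheses follow from \eqref{eq:old}, so the corollary contains Theorem~1 of
\cite{BWT}. It reaches the rate of \cite{LM} with a signal requirement smaller by a
factor $nn_-$.

\subsection{Proof sketch}

Complete proofs are in the Appendix. We compare \eqref{eq:svm} with the SVM that
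keeps only the two averaged constraints $\ip{w}{m_b}\ge\gamma_b$. There are three
steps.

First, we move each $m_b$ by $O(1/\sqrt{n_b})$ so that the Gram matrix becomes
exactly $G$ (Lemma~\ref{lem:ideal}). The residuals $z_i-m_{b_i}$ are independent of
the means. Their projections on the plane of the means thus have length
$O(\sqrt{\log n})$, whatever $d$ is.

Second, we show that a vector which nearly satisfies the optimality conditions of
a two-point SVM has nearly the same normalized margins as its solution
(Lemma~\ref{lem:stable}). The constant does not depend on the angle between the
two points. This matters because strong spurious features make the means almost
opposite, and weak ones make them almost parallel.

Third, we verify these conditions for $\wh$ (Lemma~\ref{lem:slack}). The difficult
one is complementary slackness: if a group contains a support vector, its averaged
constraint must be nearly tight. For a group with large dual weight, this follows
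by summing the KKT conditions. For a group with small dual weight, we write $\wh$
as a projection onto the feasible set of the \emph{other} group. Monotonicity of
projections then bounds the slack by the supremum of a Gaussian process along a
short curve.

\subsection{The role of the hyperparameters}

\noindent\textbf{The best $\Delta$ depends on the signal.}
The ratio \eqref{eq:tuning} lies in $[1/\tau,1]$. It is close to the value $1/\tau$
used in \cite{BWT} when $d\gg n\|\mu_c\|^2$ and $R_-\le R_+/\tau$. Once
$n_+\|\mu_c\|^2\gg d$, further majority samples hardly change the best ratio, and
lowering it in proportion to $1/\tau$ hurts the majority.
Section~\ref{sec:example} gives an example.

\vspace{2pt}
\noindent\textbf{$\iota$ and $\omega$ are not needed at convergence.}
The theorem of \cite{BWT} ties these parameters to $\Delta$ in order to control the
early iterates. Our proof works with the limit \eqref{eq:svm}, so it needs no such
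condition. For the same reason it covers the logistic loss and any initialization.

\vspace{2pt}
\noindent\textbf{No other linear method does better.}
A \emph{learning rule} is a measurable, possibly randomized, map from training sets
to nonzero vectors $w$. It may use $R_+$ and $R_-$. Let
$\kappa=\min\{1/\sqrt{n_-},\sqrt{R_+/d}\}\le1$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix $\mu_c,\mu_s$ and a learning rule. There is an orthogonal matrix $U$ such that,
when the means are $U\mu_c$ and $U\mu_s$, with probability at least $1-\delta$,
\[
\Rw(w)\ge Q\big(\Gs+C\kappa\sqrt{\log(1/\delta)}\big).
\]
If the rule is orthogonally equivariant, this holds for every $U$.
\end{theorem}

Suppose that $\Gs/\sqrt{\log(n/\delta)}\to\infty$. Then the tuning \eqref{eq:tuning}
gives $\Rw^\infty=\exp(-(\frac12+o(1))\Gs^2)$, and Theorem~\ref{thm:lower} shows that
this exponent is optimal, including its constant.

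\vspace{2pt}
\noindent\textbf{No tuning removes the logarithm.}
It is natural to ask whether $\Gs\to\infty$ is enough for the VS-loss to succeed.
It is not.

\begin{theorem}[Limit of the VS-loss]\label{thm:log}
Let $d=n$, $n_-=1$, $\|\mu_s\|^2=n$ and $\|\mu_c\|^2=\frac1{40}\sqrt{n\log n}$. As
$n\to\infty$, we have $\Gs\sim\frac1{20}\sqrt{\log n}$, and yet
$\inf_{\Delta_\pm>0}\Rw^\infty\to1$ in probability.
\end{theorem}

Hence $\zeta$ cannot be replaced in general by $o(\sqrt{\log n})$, even if $\Delta$
is chosen with knowledge of the test error. The cause is that extreme majority
points push the boundary towards the minority, an effect studied for the ordinary
SVM in \cite{throw}.

\subsection{Extension to unknown signal strengths}

The matrix $M^TM-D$ is an unbiased estimate of $K$. Let $\widehat\Gamma_b(\Delta)$
be given by \eqref{eq:Gamma} with $(G,K)$ replaced by $(M^TM,\,M^TM-D)$.

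\begin{corollary}[Data-driven tuning]\label{cor:data}
Let $d\ge C\log(1/\delta)$ and $\Gs\ge C\sqrt{\log(n/\delta)}$. Choose
$\Delta_-/\Delta_+\in[1/\tau,1]$ to maximize $\min_b\widehat\Gamma_b(\Delta)$. Then
$\Rw^\infty\le Q\big(\Gs-C\sqrt{\log(n/\delta)}\big)$ with probability at least
$1-\delta$.
\end{corollary}

This choice uses no validation set, and applies even with a single minority sample.

\section{Further comparisons to related works}\label{sec:compare}

\noindent\textbf{Refs.\ \cite{BWT,LM}.}
Both work in a regime where all training points are support vectors. In that regime
\cite{LM} determines the group errors for general $\Delta$, up to constant factors
in the exponent. Theorem~\ref{thm:main} holds whichever points are support vectors,
and gives the exact constant when $\Gamma_b(\Delta)\gg1+\zeta$. On the other hand,
\cite{LM} also treats ridge regularization, and its bounds can be more informative
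for tunings with $\Gamma_b(\Delta)\lesssim\zeta$. Ref.\ \cite{BWT} also considers
label noise, which we do not.

\vspace{2pt}
\noindent\textbf{Ref.\ \cite{MC}.}
Mor and Carmon study imbalanced classes with orthogonal means. They replace the
$n\times n$ kernel matrix by its expectation and derive margins from the resulting
formulas. The quantity $\Gamma_b(\Delta)$ is what their approximation gives in our
model. They justify it by concentration of the kernel matrix, which needs $d\gg n$.
Theorem~\ref{thm:main} shows that here the prediction remains accurate when the
kernel matrix does not concentrate.

\vspace{2pt}
\noindent\textbf{Refs.\ \cite{VSloss,LZZ}.}
The proportional asymptotics in these works are exact for fixed signal strengths
and fixed proportions, where our additive term is too coarse. Ref.\ \cite{LZZ} also
finds the polynomial scalings under which a margin-rebalanced SVM with an intercept
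is consistent under extreme class imbalance.

\vspace{2pt}
\noindent\textbf{Ref.\ \cite{wald}.}
Wald et al.\ handle strong spurious features with a non-interpolating combination
of the two empirical means. Our classifier does separate the data. This agrees with
their impossibility result, which assumes a lower bound on all normalized training
margins, whereas \eqref{eq:tuning} can leave the majority with a very small margin.
The random orientation of the means in our proof of Theorem~\ref{thm:lower} is a
device that they also use.

\section{A numerical example}\label{sec:example}

We evaluate \eqref{eq:Gamma} for $d=n$, $n_-\sim n^{1/5}$, $R_+=n^{1/2}$, $R_-=0$
and $\delta=1/n$. The last column follows from Theorem~\ref{thm:main}.
\begin{center}
\begin{tabular}{llll}
\hline
Tuning & $\Delta_-/\Delta_+$ & $\min_b\Gamma_b(\Delta)$ & $\Rw^\infty$\\
\hline
$\Delta_\pm=1$ & $1$ & $\sim n^{-1/20}$ & $\ge n^{-C}$\\
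$\Delta_b\propto n_b$ & $\sim n^{-4/5}$ & $\sim n^{-2/5}$ & $\ge n^{-C}$\\
$\Delta_b\propto\sqrt{n_b}$ & $\sim n^{-2/5}$ & $\sim1$ & $\ge n^{-C}$\\
Eq.\ \eqref{eq:tuning} & $\sim n^{-3/10}$ & $\sim n^{1/10}$ &
$\exp(-(\frac12+o(1))n^{1/5})$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

On separable data from this mixture, the group errors of the VS-loss are those of a
two-point SVM, up to $O(\sqrt{\log n})$ inside the Q-function. The resulting tuning
is minimax optimal up to that term, and the term is necessary. Our proof uses the
independence of Gaussian sample means and residuals, and the fact that two means
span a plane. Non-Gaussian features and more than two groups remain open. Our lower
bound concerns linear classifiers only.

\appendices
\section{Proofs}

Write $\theta=\sqrt{\log(1/\delta)}$ and note that $\sigma_+\le\sigma_-$. Almost
surely $m_+$ and $m_-$ span a plane $E$. Let $P$ be the orthogonal projection on
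$E$, and let $P^\perp=I-P$. The residuals are
$\xi_i=z_i-m_{b_i}\sim\mathcal N(0,(1-1/n_{b_i})I_d)$. Because the data are
Gaussian, $M$, $(\xi_i)_{i\in\Tc_+}$ and $(\xi_i)_{i\in\Tc_-}$ are mutually
independent.

\subsection{Preliminary lemmas}

\begin{fact}[\cite{HDP}]\label{fact}
For $x>0$, each of the following has probability at least $1-2e^{-x^2}$.
\begin{itemize}
\item[(i)] All singular values of a $k\times j$ standard Gaussian matrix, $k\ge j$,
lie within $C(\sqrt j+x)$ of $\sqrt k$.
\item[(ii)] An $A$-Lipschitz function of a standard Gaussian vector exceeds its
mean by at most $CAx$.
\item[(iii)] If $v\in\R^k$ has an orthogonally invariant law and $u$ is fixed, then
$|\ip{v}{u}|\le Cx\|v\|\|u\|/\sqrt k$.
\end{itemize}
\end{fact}

The first lemma is known \cite{soudry,VSloss}. We include the argument of \cite{ji}
to cover our exact setting.

\begin{lemma}[Limit of GD]\label{lem:GD}
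If the data are separable, then $w^t/\|w^t\|\to\wh/\|\wh\|$.
\end{lemma}
\begin{proof}
Both losses satisfy $|\phi'|\le\phi$ and $0\le\phi''\le\phi$. Hence
$\|\nabla\Lc\|\le Z\Lc$ and $\|\nabla^2\Lc\|\le Z^2\Lc$. Let $h^t=w^{t+1}-w^t$. If
$\Lc(w^t)\le\Lc(w^0)$, then $\|h^t\|\le1/(2Z)$, so along the step
$\Lc\le2\Lc(w^0)$ and $\|\nabla^2\Lc\|\le1/\eta$. By induction,
$\Lc(w^{t+1})\le\Lc(w^t)-\|h^t\|^2/(2\eta)$ for all $t$. Thus
$\sum_t\|h^t\|^2<\infty$ and $\nabla\Lc(w^t)\to0$. Since
\[
\ip{-\nabla\Lc(w^t)}{\wh}\ge
\sum_i\omega_{b_i}\big|\phi'(\Delta_{b_i}\ip{w^t}{z_i}-\iota_{b_i})\big|,
\]
all margins tend to infinity, and so does $\|w^t\|$.

Fix $\epsilon>0$ and let $u^t=(1+\epsilon)\|w^t\|\wh/\|\wh\|$. Every scaled margin
$\Delta_{b_i}\ip{u^t}{z_i}$ is at least $(1+\epsilon)\|w^t\|/\|\wh\|$. By optimality
of $\wh$, some scaled margin of $w^t$ is at most $\|w^t\|/\|\wh\|$. As
$\phi(x)\sim e^{-x}$, we get $\Lc(u^t)\le\Lc(w^t)$ for large $t$. Convexity then
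gives $\ip{h^t}{u^t-w^t}\ge0$, so
\[
(1+\epsilon)\frac{\ip{h^t}{\wh}}{\|\wh\|}\ge\frac{\ip{h^t}{w^t}}{\|w^t\|}
\ge\|w^{t+1}\|-\|w^t\|-\frac{\|h^t\|^2}{2\|w^t\|}.
\]
Summing over $t$ yields $\liminf_t\ip{\bar w^t}{\wh}/\|\wh\|\ge1/(1+\epsilon)$.
Let $\epsilon\to0$.
\end{proof}

The next lemma replaces the empirical means by nearby vectors whose inner products
equal their expectations.

\begin{lemma}[Ideal means]\label{lem:ideal}
There is a matrix $\Mt=[\mt_+\ \mt_-]$, a function of $(N,M)$ with
$\Mt(UN,UM)=U\Mt(N,M)$ for all orthogonal $U$, such that almost surely
\[
\Mt^T\Mt=G,\qquad \Mt^TN=K .
\]
Let $B=G^{-1}K$ and $r_b=\nu_b-\Mt Be_b$. Then for all $b,b'$,
\begin{equation}\label{eq:B}
|B_{b'b}|\le R_+/\sigma_{b'}^2,\qquad \|r_b\|\le\kappa\sqrt d .
\end{equation}
With probability at least $1-\delta/4$, for all $b$ and all $\alpha\in\R^2$,
\begin{equation}\label{eq:close}
\|m_b-\mt_b\|\le\frac{C\theta}{\sqrt{n_b}},\qquad
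\|(M-\Mt)\alpha\|\le\frac{C\theta}{\sqrt d}\|\Mt\alpha\|,\qquad
\|Pr_b\|\le C\theta\kappa .
\end{equation}
\end{lemma}
\begin{proof}
Write $M=N+WS$, where $S=(D/d)^{1/2}$ and $W$ is a $d\times2$ standard Gaussian
matrix. Let $\Pi$ project on the column space of $N$. Since $d\ge4$, the matrix
$(I-\Pi)W$ has rank two almost surely. Replace both of its singular values by
$\sqrt d$ to obtain $\widetilde W$, and set $\Mt=N+\widetilde WS$. This construction
is equivariant. The two identities follow from $N^T\widetilde W=0$ and
$\widetilde W^T\widetilde W=dI$.

Let $\Pt$ project on the column space of $\Mt$. We have $\Mt^Tr_b=0$, so
$r_b=(I-\Pt)\nu_b$. Therefore
\[
\|r_b\|^2\le\min\{\|\nu_b\|^2,\|\nu_b-\mt_b\|^2\}=\min\{R_+,D_b\}\le\kappa^2d .
\]
From $B=I-G^{-1}D$ we get $B_{bb}=1-D_b\sigma_{-b}^2/\det G$ and
$B_{-b,b}=R_-D_b/\det G$. Since $|R_-|\le R_+$, we have
$D_b\sigma_{-b}^2\le\det G\le\sigma_b^2\sigma_{-b}^2$. This proves \eqref{eq:B}.

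By Fact~\ref{fact}(i), with probability at least $1-\delta/4$, we have
$\|\Pi W\|\le C\theta$ and the singular values of $(I-\Pi)W$ are within $C\theta$ of
$\sqrt d$. Then $\|W-\widetilde W\|\le C\theta$, so
$\|(M-\Mt)\alpha\|\le C\theta\sqrt{\alpha^TD\alpha/d}$. As $D\preceq G$, the first
two bounds in \eqref{eq:close} follow. The second implies
$\|P^\perp\Pt\|\le C\theta/\sqrt d$. Both $\|P^\perp\Pt\|$ and $\|P(I-\Pt)\|$ equal
the sine of the largest principal angle between the two planes. Hence
$\|Pr_b\|\le C\theta\|r_b\|/\sqrt d\le C\theta\kappa$.
\end{proof}

\noindent\textbf{Good event.}
Fix $\rho=C\sqrt{\log(n/\delta)}$ with $C$ large. Let $\Ec$ be the event that
\eqref{eq:close} holds and that, for all $b$ and $i$,
\begin{equation}\label{eq:good}
\|m_b-\mt_b\|\le\rho,\qquad\|P\xi_i\|\le\rho,\qquad\|\Pt\xi_i\|\le\rho .
\end{equation}
The projections $P$ and $\Pt$ have rank two and are independent of the residuals.
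A union bound gives $\mathbb P(\Ec)\ge1-\delta/2$.

\vspace{2pt}
\noindent\textbf{Optimality conditions.}
On separable data, $\wh=\sum_i\lambda_iz_i$ with $\lambda_i\ge0$ and
$\lambda_i(\ip{\wh}{z_i}-\gamma_{b_i})=0$. Define
\[
\Lambda_b=\sum_{i\in\Tc_b}\lambda_i,\qquad \Lambda=\Lambda_+ +\Lambda_-,\qquad
f_b=\sum_{i\in\Tc_b}\lambda_i\xi_i,\qquad s_b=\ip{\wh}{m_b}-\gamma_b .
\]
Averaging the constraints gives $s_b\ge0$. Summing the optimality conditions within
each group gives
\begin{equation}\label{eq:kkt}
\wh=\sum_b(\Lambda_bm_b+f_b),\qquad \ip{\wh}{f_b}=-\Lambda_bs_b .
\end{equation}
In particular $P^\perp\wh=P^\perp(f_+ +f_-)$. Adding the second identity over $b$,
we obtain
\begin{equation}\label{eq:sum}
\sum_b\Lambda_bs_b+\|P^\perp\wh\|^2=-\ip{P\wh}{f_+ +f_-}
\le\Lambda\|\wh\|\max_i\|P\xi_i\| .
\end{equation}

\subsection{Key lemmas}

\begin{lemma}[Stability of the two-point SVM]\label{lem:stable}
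Let $v_\pm$ be linearly independent unit vectors, and let $\Pt$ project on their
span. Let $g_\pm>0$, and let $u$ be the minimum-norm vector with $\ip{u}{v_b}\ge g_b$
for both $b$. Let $w$ be a unit vector, $L_\pm\ge0$, $L=L_+ +L_-$ and $\epsilon>0$.
Consider the conditions
\begin{itemize}
\item[(S1)] $\|\Pt w-\sum_bL_bv_b\|\le\epsilon L$, \ $\sum_bL_bg_b=1$, \ and
$\ip{w}{v_b}\ge g_b-\epsilon$ for both $b$;
\item[(S2)] $\ip{w}{v_b}\le g_b+\epsilon$ whenever $L_b>0$.
\end{itemize}
If (S1) holds and $\epsilon\le1/2$, then
\begin{equation}\label{eq:L}
L\le4L_b+2\quad\text{and}\quad g_b\le3/2\qquad\text{for both }b.
\end{equation}
If (S1) and (S2) hold, then $|\ip{w-\bar u}{v_b}|\le13\epsilon$ for both $b$.
\end{lemma}
\begin{proof}
The last claim is trivial for $\epsilon>1/2$, so assume $\epsilon\le1/2$. By (S1),
$g_b\le1+\epsilon$ and
\begin{equation}\label{eq:Lnorm}
L-2L_b\le\|L_+v_+ +L_-v_-\|\le1+L/2 .
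\end{equation}
This proves \eqref{eq:L}.

\emph{Norms.} Let $g=\max_bg_b$. From \eqref{eq:L} and $L_bg_b\le1$ we get $Lg\le7$.
By (S1), $\|u\|\ge\ip{u}{\Pt w}\ge1-\epsilon L\|u\|$. Hence
$g(1/\|u\|-1)\le7\epsilon$.

For the other direction, write $u=\sum_b\beta_bv_b$ with $\beta_b\ge0$ and
$\sum_b\beta_bg_b=\|u\|^2$, and let $\beta=\beta_+ +\beta_-$. For each $b$ we have
$\beta\le2\beta_b+\|u\|$ and $g_b\le\|u\|$, so $\beta g\le3\|u\|^2$. By (S1),
$\|u\|\ge\ip{u}{w}\ge\|u\|^2-\epsilon\beta$. Hence $g(1-1/\|u\|)\le3\epsilon$.
Together,
\begin{equation}\label{eq:norms}
g\,\big|1-1/\|u\|\big|\le7\epsilon .
\end{equation}

\emph{Margins.} Let $\chi=\ip{v_+}{v_-}$. If $\chi g_{-b}\ge g_b$ for some $b$, then
$u=g_{-b}v_{-b}$. Otherwise both constraints are tight. In all cases
\[
h_b:=\ip{u}{v_b}=\max\{g_b,\chi g_{-b}\}\in(0,g].
\]
Let $x_b=\ip{w}{v_b}$. The vector $v_b-\chi v_{-b}$ is orthogonal to $v_{-b}$ and has
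norm at most one. Taking its inner product with $\Pt w$ and using (S1),
\begin{equation}\label{eq:test}
|x_b-\chi x_{-b}-L_b(1-\chi^2)|\le\epsilon L .
\end{equation}

We bound $x_b$ from above. If $L_b>0$, then $x_b\le h_b+\epsilon$ by (S2). If
$L_b=0$, then $L\le2$ and $L_{-b}>0$. In that case $|x_{-b}-g_{-b}|\le\epsilon$, and
\eqref{eq:test} gives $x_b\le\chi g_{-b}+3\epsilon\le h_b+3\epsilon$.

We bound $x_b$ from below. We always have $x_b\ge g_b-\epsilon$, which suffices if
$\chi\le0$. If $\chi>0$, the norm in \eqref{eq:Lnorm} is at least $L/\sqrt2$, so
$L\le5$. Then \eqref{eq:test} gives $x_b\ge\chi g_{-b}-6\epsilon$.

Thus $|x_b-h_b|\le6\epsilon$. With \eqref{eq:norms}, this gives
$\big|x_b-h_b/\|u\|\big|\le13\epsilon$.
\end{proof}

We will apply the lemma with
\begin{equation}\label{eq:choice}
w=\frac{\wh}{\|\wh\|},\qquad v_b=\frac{\mt_b}{\sigma_b},\qquad
g_b=\frac{\gamma_b}{\sigma_b\|\wh\|},\qquad L_b=\frac{\Lambda_b\sigma_b}{\|\wh\|},
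\qquad \epsilon=\frac{13\rho}{\sigma_+}.
\end{equation}

\begin{lemma}[Slack of the averaged constraints]\label{lem:slack}
Let $\Delta$ be a function of $M$, and suppose $\epsilon\le1/2$. Outside an event of
probability $\delta/4$, if $\Ec$ holds and the data are separable, then the
quantities \eqref{eq:choice} satisfy (S1) and (S2).
\end{lemma}
\begin{proof}
\emph{The exceptional event.} Fix $b$, and condition on $M$ and on the points of
group $-b$. This determines $H=\max_{b'}\gamma_{b'}/\sigma_{b'}$ and the closed convex
set
\[
\mathcal C=\{u:\ip{u}{z_j}\ge\gamma_{-b}\text{ for all }j\in\Tc_{-b}\}.
\]
If $\mathcal C$ is empty, the data are not separable. Otherwise let $p(x)$ be the
projection of $xm_b$ on $\mathcal C$, for $0\le x\le6H/\sigma_b$. The curve $p$ is
$\|m_b\|$-Lipschitz. Hence $\sup_x|\ip{p(x)}{\xi}|\le F(\xi)$ for every $\xi$, where
\[
F(\xi)=|\ip{p(0)}{\xi}|+\int_0^{6H/\sigma_b}|\ip{p'(x)}{\xi}|\,dx .
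\]
Let $A=\|p(0)\|+6H\|m_b\|/\sigma_b$. The function $F$ is $A$-Lipschitz. The
conditioning does not change the law of $\xi_i$ for $i\in\Tc_b$, so $F(\xi_i)$ has
conditional mean at most $A$. By Fact~\ref{fact}(ii) and a union bound, with
probability at least $1-\delta/8$,
\begin{equation}\label{eq:curve}
|\ip{p(x)}{\xi_i}|\le\rho A\qquad
\text{for all }i\in\Tc_b\text{ and }0\le x\le6H/\sigma_b .
\end{equation}
From now on assume \eqref{eq:curve} for both $b$, together with $\Ec$ and
separability.

\emph{Condition (S1).} Note that $\Lambda\le L\|\wh\|/\sigma_+$. By \eqref{eq:kkt} and
\eqref{eq:good}, $\|\Pt\wh-\sum_b\Lambda_b\mt_b\|\le2\rho\Lambda$, which gives the
first part. The second part is the identity $\|\wh\|^2=\sum_b\Lambda_b\gamma_b$. The
third follows from $s_b\ge0$ and
\[
\Big|\ip{w}{v_b}-g_b-\frac{s_b}{\sigma_b\|\wh\|}\Big|
=\frac{|\ip{w}{\mt_b-m_b}|}{\sigma_b}\le\frac{\rho}{\sigma_+}.
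\]
In particular, \eqref{eq:L} holds.

\emph{Condition (S2).} By the last display, it suffices to show that
\begin{equation}\label{eq:goal}
\frac{s_b}{\sigma_b\|\wh\|}\le\frac{12\rho}{\sigma_+}\qquad\text{whenever }L_b>0 .
\end{equation}

Suppose first that $L_b\ge1$, so that $L\le6L_b$. By \eqref{eq:sum},
$\Lambda_bs_b\le\rho L\|\wh\|^2/\sigma_+$. Substituting
$\Lambda_b=L_b\|\wh\|/\sigma_b$ gives \eqref{eq:goal}.

Now suppose that $0<L_b<1$, so that $L\le6$. Then
$1=\sum_{b'}L_{b'}g_{b'}\le6H/\|\wh\|$, and therefore $\Lambda_b\le6H/\sigma_b$. We
have $\wh\in\mathcal C$, and for every $u\in\mathcal C$,
\[
\ip{u-\wh}{\wh-(\Lambda_bm_b+f_b)}
=\sum_{j\in\Tc_{-b}}\lambda_j\big(\ip{u}{z_j}-\gamma_{-b}\big)\ge0 .
\]
Thus $\wh$ is the projection of $\Lambda_bm_b+f_b$ on $\mathcal C$, while
$p(\Lambda_b)$ is the projection of $\Lambda_bm_b$. Projection on a convex set is a
monotone map, so $\ip{\wh-p(\Lambda_b)}{f_b}\ge0$. By \eqref{eq:kkt} and
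\eqref{eq:curve},
\[
\Lambda_bs_b=-\ip{\wh}{f_b}\le-\ip{p(\Lambda_b)}{f_b}\le\Lambda_b\rho A .
\]
It remains to bound $A$. Since $\wh\in\mathcal C$, we have $\|p(0)\|\le\|\wh\|$. By
\eqref{eq:L}, $H\le\frac32\|\wh\|$. Also
$\|m_b\|/\sigma_b\le1+\rho/\sigma_+\le27/26$. Hence $A\le12\|\wh\|$ and
$s_b\le12\rho\|\wh\|$, which gives \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Part (b).} Assume $\Ec$ and separability. By \eqref{eq:Gamma} and duality,
$\Mt\alpha(\Delta)$ is the minimum-norm vector with $\ip{\cdot}{\mt_b}\ge\gamma_b$ for
both $b$. For the choice \eqref{eq:choice}, its direction is the vector $\bar u$ of
Lemma~\ref{lem:stable}. Since $\Mt^T\Mt B=K$, we have
$\ip{\bar u}{\Mt Be_b}=\Gamma_b(\Delta)$.

Outside the exceptional event of Lemma~\ref{lem:slack}, Lemma~\ref{lem:stable} gives
$|\ip{w-\bar u}{v_b}|\le13\epsilon$. (If $\epsilon>1/2$ this bound is trivial.) By
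\eqref{eq:B},
\begin{equation}\label{eq:transfer}
|\ip{w}{\Mt Be_b}-\Gamma_b(\Delta)|\le13\epsilon\sum_{b'}|B_{b'b}|\sigma_{b'}
\le\frac{26\,\epsilon R_+}{\sigma_+}.
\end{equation}
The right side is at most $C\rho R_+/\sigma_+^2\le C\rho\min\{1,nR_+/d\}$.

It remains to bound $\ip{w}{r_b}$. Condition on $M$, which fixes $\Delta$ and $r_b$.
An orthogonal map that fixes $E$ pointwise preserves the conditional law of the data
and their separability, and it acts on $\wh$ in the same way as on the data. Given
$M$ and separability, $P^\perp w$ therefore has an orthogonally invariant law in
$E^\perp$, which has dimension $d-2\ge d/2$. By Fact~\ref{fact}(iii) and \eqref{eq:B},
outside an event of probability $\delta/4$,
\[
|\ip{P^\perp w}{r_b}|\le C\theta\|r_b\|/\sqrt d\le C\theta\kappa
\qquad\text{for both }b.
\]
With \eqref{eq:close}, this gives $|\ip{w}{r_b}|\le C\theta\kappa$. Since
$\nu_b=\Mt Be_b+r_b$, we conclude that $|\ip{w}{\nu_b}-\Gamma_b(\Delta)|\le C\zeta$.
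Lemma~\ref{lem:GD} now gives \eqref{eq:main}. The total failure probability is at most
$\delta/2+\delta/4+\delta/4$.

\emph{The tuning \eqref{eq:tuning}.} Scaling $\gamma$ does not change
$\Gamma_b(\Delta)$. We will find $\alpha^\star\ge0$ and $\pi\ge0$ such that
$\gamma=G\alpha^\star=K\pi$ and $\pi$ is supported on the smallest entries of
$K\alpha^\star$. Then $\alpha(\Delta)=\alpha^\star$, and for every $\alpha$,
\[
(\pi_+ +\pi_-)\min_b(K\alpha)_b\le\pi^TK\alpha=\alpha^{\star T}G\alpha
\le\sqrt{\alpha^{\star T}G\alpha^\star}\sqrt{\alpha^TG\alpha},
\]
with equality at $\alpha=\alpha^\star$. This proves $\min_b\Gamma_b(\Delta)=\Gs$.

If the first term attains the maximum, take $\gamma_b=2\|\mu_c\|^2+D_b$ and
$\alpha^\star=(1,1)$. Then $G\alpha^\star=\gamma$, and both entries of $K\alpha^\star$
equal $2\|\mu_c\|^2>0$. Since $R_-/R_+\le\gamma_+/\gamma_-\le1$, the vector $\gamma$
is a nonnegative combination of $K\alpha^\star$ and $Ke_-=(R_-,R_+)$. This provides
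$\pi$.

If the second term attains the maximum, then $R_->0$ and
$R_-D_-\ge R_+\sigma_+^2-R_-^2$. Take $\pi=e_-$, $\gamma=(R_-,R_+)$ and
\[
\alpha^\star=Be_-=\big(R_-D_-,\ R_+\sigma_+^2-R_-^2\big)/\det G .
\]
Then $\alpha^\star_+\ge\alpha^\star_->0$, so
$(K\alpha^\star)_+-(K\alpha^\star)_-=(R_+-R_-)(\alpha^\star_+-\alpha^\star_-)\ge0$, as
required. In both cases, evaluating at $\alpha^\star$ gives \eqref{eq:Gstar}.

\emph{Part (a).} If $d\ge n$, the $z_i$ are almost surely linearly independent, hence
separable. In general, let $u=\Mt\alpha^\star$. Since $D\alpha^\star\ge0$, we have
$\ip{\bar u}{\mt_b}=(G\alpha^\star)_b/\|u\|\ge\Gs$. On $\Ec$, it follows that
$\ip{\bar u}{z_i}\ge\Gs-2\rho$ for all $i$. This is positive if $\Gs>2\rho$.
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:old}}

The hypotheses give $d\ge n$. Multiply $\gamma$ by $d/n$, so that
$\gamma_b/D_b\in[1/2,2]$. The solution of $G\alpha=\gamma$ satisfies
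$\alpha=D^{-1}\gamma-D^{-1}K\alpha$. The absolute row sums of $D^{-1}K$ are at most
$2nR_+/d\le1/12$. Hence $\alpha_b\in[1/4,3]$, and so $\alpha=\alpha(\Delta)$. Since
$R_-\ge0$, we have $(K\alpha)_b\ge R_+/4$. Also
$\alpha^TG\alpha=\alpha^T\gamma\le12D_-$. Thus
$\Gamma_b(\Delta)\ge\frac1{14}R_+\sqrt{n_-/d}$. Finally,
\[
\frac{\zeta}{R_+\sqrt{n_-/d}}\le
\sqrt{\frac{n^2\log(n/\delta)}{d\,n_-}}+\sqrt{\frac{\log(n/\delta)}{n_-R_+}},
\]
which is as small as we wish when the constant in the hypotheses is large. Apply
Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

Draw $U$ from the Haar measure and let $N=UN_0$, where $N_0$ is the original matrix
of means. Let $w$ be the normalized output of the rule. Write $\Pt w=\Mt\alpha$, so
that $\alpha^TG\alpha\le1$. Then
\[
\min_b\ip{w}{\Mt Be_b}=\min_b(K\alpha)_b\le\Gs .
\]
Given the data, the density of $U$ is proportional to
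$\exp(\sum_bn_b\ip{m_b}{UN_0e_b})$. It is invariant under $U\mapsto VU$ for every
orthogonal $V$ that fixes $E$ pointwise. By the equivariance in Lemma~\ref{lem:ideal},
this substitution sends $r_b$ to $Vr_b$. Given the data and the randomness of the
rule, $w$ is therefore fixed and $P^\perp r_b$ has an orthogonally invariant law in
$E^\perp$.

By Fact~\ref{fact}(iii), \eqref{eq:B} and \eqref{eq:close}, we have
$|\ip{w}{r_b}|\le C\theta\kappa$ for both $b$, with probability at least $1-\delta$
over $U$, the data and the rule. On this event,
$\min_b\ip{w}{\nu_b}\le\Gs+C\theta\kappa$. Some fixed $U$ then gives this inequality
with probability at least $1-\delta$. For an equivariant rule, its probability does
not depend on $U$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:log}}

Here $R_-<0$, so the first formula in \eqref{eq:Gstar} gives the asymptotics of $\Gs$.
The data are almost surely separable because $d=n$. We list four events that do not
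involve $\Delta$ and whose probabilities tend to one.
\begin{itemize}
\item[(i)] $\|M\alpha\|\ge0.4\sqrt n\,(\alpha_+ +\alpha_-)$ for all $\alpha\ge0$.
Indeed, $M^TM/n$ tends in probability to
$\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right]$, whose eigenvalues
exceed $0.38$.
\item[(ii)] $\|m_+-\nu_+\|\le2$, and for all $i$, $\|P\xi_i\|\le2\sqrt{\log n}$ and
$\ip{z_i}{\mu_c}\le2\|\mu_c\|^2$. These are Gaussian tail bounds.
\item[(iii)] $\sum_i\ip{v}{\xi_i}^2\le Cn\|v\|^2$ for all $v$. This follows from
Fact~\ref{fact}(i), since centering within groups can only decrease the sum.
\item[(iv)] For every unit $u\in E$, at least $n^{2/3}$ indices $i\in\Tc_+$ satisfy
$\ip{u}{\xi_i}\le1-\sqrt{(\log n)/8}$.
\end{itemize}
To see (iv), condition on $M$. The vectors $(P\xi_i)_{i\in\Tc_+}$ are distributed as
$n-1$ independent standard Gaussians in $E$ minus their average. The average has norm
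at most one with probability tending to one. Split $E$ into six sectors of angle
$\pi/3$. A standard Gaussian lies in a given sector and has norm at least
$\sqrt{(\log n)/2}$ with probability $n^{-1/4}/6$. With probability tending to one,
every sector therefore contains $n^{2/3}$ such points. Now use the sector that
contains $-u$.

Assume (i)--(iv), let $n$ be large, and take any $\Delta$. Scale $\gamma$ so that
$\|\wh\|=1$. By \eqref{eq:kkt}, (i) and (ii),
$1\ge\|P\wh\|\ge(0.4\sqrt n-2\sqrt{\log n})\Lambda$, so $\Lambda\le3/\sqrt n$. Then
\eqref{eq:sum} gives $\|P^\perp\wh\|^2\le6\sqrt{(\log n)/n}$. By (iii), at most
$C\sqrt{n\log n}<n^{2/3}$ indices have $\ip{P^\perp\wh}{\xi_i}>1$.

Apply (iv) to the direction of $P\wh$, whose norm is $1-o(1)$. We find $i\in\Tc_+$
with $\ip{\wh}{\xi_i}\le-\frac13\sqrt{\log n}$. Since $\ip{\wh}{z_i}>0$, it follows
that $\ip{\wh}{\nu_+}\ge\frac13\sqrt{\log n}-2$. On the other hand,
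$\ip{\wh}{\mu_c}\le2\Lambda\|\mu_c\|^2\le\frac3{20}\sqrt{\log n}$. Therefore
\[
\ip{\wh}{\nu_-}=2\ip{\wh}{\mu_c}-\ip{\wh}{\nu_+}\le2-\tfrac1{30}\sqrt{\log n}.
\]
This bound tends to $-\infty$ and does not depend on $\Delta$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:data}}

We show that, on the event \eqref{eq:close},
\begin{equation}\label{eq:unif}
|\widehat\Gamma_b(\Delta)-\Gamma_b(\Delta)|\le C\theta
\qquad\text{for all }\Delta\text{ and }b .
\end{equation}
Let $w=M\widehat\alpha$ be the minimum-norm vector with $\ip{w}{m_b}\ge\gamma_b$ for
both $b$, and scale $\gamma$ so that $\|w\|=1$. Then $\widehat\alpha\ge0$,
$\widehat\alpha^T\gamma=1$ and
$\widehat\Gamma_b(\Delta)=\ip{w}{m_b}-D_b\widehat\alpha_b$.

By Lemma~\ref{lem:ideal}, $D_b\widehat\alpha_b=\ip{\Mt\widehat\alpha}{\mt_b-\nu_b}$ and
$\|\mt_b-\nu_b\|=\sqrt{D_b}$. Since $d\ge C\theta^2$, \eqref{eq:close} gives
$\|\Mt\widehat\alpha\|\le2$ and $\|w-\Mt\widehat\alpha\|\le C\theta/\sqrt d$. Hence
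\[
|\widehat\Gamma_b(\Delta)-\ip{w}{\nu_b}|
=|\ip{w}{m_b-\mt_b}+\ip{w-\Mt\widehat\alpha}{\mt_b-\nu_b}|\le C\theta .
\]
Since $w\in E$, we also have $|\ip{w}{r_b}|\le\|Pr_b\|\le C\theta$.

Finally, take $v_b=\mt_b/\sigma_b$, $g_b=\gamma_b/\sigma_b$,
$L_b=\widehat\alpha_b\sigma_b$ and $\epsilon=C\theta/\sigma_+$. Conditions (S1) and
(S2) follow from the optimality conditions for $w$ and from
$\|m_b-\mt_b\|\le C\theta$. Lemma~\ref{lem:stable} and the calculation
\eqref{eq:transfer} give $|\ip{w}{\Mt Be_b}-\Gamma_b(\Delta)|\le C\theta$. The three
bounds together prove \eqref{eq:unif}.

The ratio \eqref{eq:tuning} lies in $[1/\tau,1]$. By \eqref{eq:unif}, the selected
$\Delta$ therefore has $\min_b\Gamma_b(\Delta)\ge\Gs-C\theta$. It depends on the data
only through $M$, so Theorem~\ref{thm:main}, applied with $\delta/2$, completes the
proof. \hfill$\square$

\end{document}
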